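# The Value of Spare Bits in Remote Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the rate-constrained contextual multi-armed bandit (RC-CMAB) problem. A decision-maker observes the contexts of $N$ agents and sets their arms by sending one of $B$ messages per round. If at most $M$ of the $K$ arms are needed to play optimally in all $S$ contexts, sub-linear regret is possible exactly when $B\ge M^N$. We ask what the remaining $b=\log_2(B/M^N)$ bits are worth. For a number of pulls $T\ge S^3K$, we show that the minimax regret is $\sqrt{T(S+K+SK2^{-b})}$, up to factors polynomial in $N$, $M$ and $\log(SKT)$. Learning at full speed therefore takes about $\log_2\min\{S,K\}$ more bits per round than acting optimally. For fixed $M$ and rates bounded away from the threshold, we determine the minimax regret up to logarithmic factors for every horizon and every number of agents, and find an intermediate regime with regret $K^{1/3}T^{2/3}$. Finally, we show that the penalty disappears at any rate above the entropy of the optimal arm once the number of agents is polylogarithmic.

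## I. Introduction

In many networked learning systems, the node that holds the data is not the node that acts. A content owner may know who is visiting a website, while a separate server places the ads. The link between them has two jobs. It must carry the decisions that currently look best, and it must carry the experiments that lead to better ones.

Pase, Gündüz and Zorzi [1] modeled this situation as the RC-CMAB problem. They showed that, with infinitely many agents, the entropy $H(A^*)$ of the optimal arm separates the rates with linear regret from those with sub-linear regret. This threshold is the rate needed to describe the optimal decisions, so the experiments appear to need no rate at all.

A low rate suffices when few arms are ever optimal, and such problems should also be easier to learn. Indeed, in one experiment of [1] with two optimal arms, an agent limited to one bit outperforms unconstrained Thompson Sampling. This suggests the question studied here: *is a link that is wide enough to act optimally also wide enough to learn at the optimal speed?*

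We show that it is not, and we determine the trade-off. Consider one agent and two optimal arms. One bit per round suffices to act, but with one bit the minimax regret is $\tilde\Theta(\sqrt{SKT})$, as if the problem had no structure. With $B$ messages it is $\tilde\Theta(\sqrt{T(S+K+SK/B)})$.

The reason is that the codebook is fixed before the context is drawn. Fast learning tests each arm many times in a few chosen contexts. A narrow link keeps each arm out of the codebook most of the time, so that it can be tested only a few times in any one context.

Sec. III defines the problem, Sec. IV states the limits, and Sec. V gives the coding scheme. Sec. VI contains examples. The proofs are in the Appendix.

## II. Related Work

The RC-CMAB problem was introduced in [1], [2]. The regret bounds there are of order $\sqrt{SKT\log T}$ and assume that the policy is conveyed without distortion. Kobus and Gündüz [3] study a remote control problem in which the actors can also learn. Song, Fragouli and Shah [4] obtain a gap-dependent trade-off between regret and the number of distinct items broadcast per round. Their items are chosen after the contexts are seen, so the obstacle studied here does not arise. Other works constrain the link that returns the rewards [5], [6].

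Without communication constraints, Azizi et al. [7] consider a sequence of bandit tasks that share a small set of optimal arms. Lee et al. [8] assume that the contexts form $r$ groups with identical mean rewards, and prove regret $\tilde O(\sqrt{r^3(S+K)T})$. Lu and Zhang [9] improve this to the optimal $\tilde O(\sqrt{r(S+K)T})$. Those instances belong to our class with $M=r$. Our subject is the dependence on the link, and we do not optimize the dependence on $M$.

We borrow several techniques. Sampling context–arm pairs at several accuracies, and stopping early against a baseline, follow [8], [9]. Our scheme also uses the greedy argument of [13], boosting [14], and greedy mixture fitting [15]. The converse uses priors with matching moments [10], [11], in a one-sided form related to the convex testing problems of [12].

## III. Problem Formulation

### A. CMABs with Few Optimal Arms

Contexts $s\in\{1,\dots,S\}$ are drawn i.i.d. from a known distribution $P$ of full support. Pulling arm $a\in\{1,\dots,K\}$ in context $s$ gives an independent reward in $[0,1]$ with unknown mean $\mu(s,a)$. Let $\mu^*(s)=\max_a\mu(s,a)$.

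The class $\mathcal C_M$ consists of the instances that have an optimal policy $s\mapsto a^*(s)$ taking at most $M$ values. These values are unknown, and no gaps are assumed. Throughout, $M\ge2$ and $S,K\ge2M$. We write $\pi^*$ for the law of $A^*=a^*(s)$ under $P$, and $H(A^*)$ for its entropy in bits.

### B. Rate-Constrained CMAB

There are $N$ agents and $J$ rounds, and $T=NJ$. In round $j$ the decision-maker observes the contexts $s_{j,1},\dots,s_{j,N}$ and sends one of $B$ messages. The controller decodes the arms $a_{j,1},\dots,a_{j,N}$, and the decision-maker observes the rewards. The rate is $R=(\log_2B)/N$.

The two ends share a random seed, and the controller remembers earlier messages. Every codebook update must pass through the link. Our lower bounds hold even if the controller sees all past contexts and rewards for free.

The system regret and its minimax value are
$$\mathrm{Reg}=\mathbb E\sum_{j,n}\big[\mu^*(s_{j,n})-\mu(s_{j,n},a_{j,n})\big],\qquad \mathrm{Reg}^*=\sup_P\ \inf_{\text{schemes}}\ \sup_{\mathcal C_M}\ \mathrm{Reg}.$$
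Schemes may depend on $M$ and $J$.

Let $\ell=\lceil2\ln(SKT)\rceil$. We write $x\lesssim y$ if $x\le C(NM\ell)^Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

## IV. Theoretical Limits

### A. Achievable Rate

For finite $N$, the worst-case threshold over $\mathcal C_M$ is $R=\log_2M$.

**Lemma IV.1.** If $B<M^N$, then $\mathrm{Reg}^*\ge J(1-BM^{-N})$.

*Proof.* Split the contexts into $M$ classes of probability $1/M$. In class $i$, let arm $i$ pay 1 and all other arms pay 0. Each codeword is optimal for all agents with probability at most $M^{-N}$, and any other outcome costs at least 1. ∎

From now on $B\ge M^N$. The number of *spare bits* per round is
$$b=\log_2(B/M^N)=N(R-\log_2M).$$

### B. Regret Bounds

Define
$$\Psi_1=\sqrt{T\,(S+K+SK2^{-b})},\qquad \Psi_2=\sqrt{T\,(S+K+SK/B)}+K^{1/3}T^{2/3},$$
and $\Psi=\min\{T,\Psi_1,\Psi_2\}$. The quantity $\Psi_1$ corresponds to exploring with the spare bits only. The quantity $\Psi_2$ corresponds to giving up some rounds entirely and using the whole message to explore.

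**Theorem IV.2 (Converse).** For every $B\ge M^N$, $\ \mathrm{Reg}^*\gtrsim\Psi$.

*Proof.* See Appendix A.

**Theorem IV.3 (Achievability).**

(i) If $B\ge M^N$, then $\mathrm{Reg}^*\lesssim\sqrt{SKT}$.

(ii) If $B\ge4\ell M^N$, then $\mathrm{Reg}^*\lesssim\Psi$.

*Proof.* See Appendix C.

**Corollary IV.4.** If $T\ge S^3K$, then for every $b\ge0$,
$$\mathrm{Reg}^*\asymp\sqrt{T\,(S+K+SK2^{-b})}.$$

*Proof.* Here $K^{1/3}T^{2/3}\ge\sqrt{SKT}$, so $\Psi=\Psi_1$. If $2^b<4\ell$, then $\Psi_1\asymp\sqrt{SKT}$ and part (i) applies. Otherwise part (ii) applies. ∎

**Observation.** Up to the suppressed factors, each spare bit halves the squared regret until $b=\log_2\min\{S,K\}$. The relevant quantity is the total number of spare bits in a round, and not the spare rate per agent.

### C. Many Agents

With enough agents, a small excess rate provides all the spare bits that are useful. This holds down to the entropy threshold of [1].

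**Theorem IV.5.** Let $0<\xi\le1$. There is $N_0=O(\ell\,\xi^{-2}\log^2(M\ell/\xi))$ such that, if $N\ge N_0$, one scheme satisfies
$$\mathrm{Reg}\le C(M\ell/\xi)^C\Big(N+\sqrt{(S+K)T}\Big)$$
on every instance of $\mathcal C_M$ with $H(A^*)\le R-\xi$. Here $C$ is an absolute constant.

*Proof.* See Appendix D.

Combining the three theorems gives a characterization that is uniform in $N$.

**Corollary IV.6.** Fix $M\ge2$ and $0<\xi\le1$. For all $S,K,N,J$ and all $R\ge\log_2M+\xi$,
$$\mathrm{Reg}^*=\tilde\Theta(N+\Psi),$$
where $\tilde\Theta$ hides only constants and powers of $\log(SKT)$ determined by $M$ and $\xi$.

*Proof.* See Appendix D.

## V. Policy Compression

This section describes the scheme for Theorem IV.3(ii). The scheme never identifies the $M$ optimal arms. It builds a longer list of arms, of which almost a fraction $1/M$ is good in almost every context. A random code over this list needs few more than $M^N$ words, and the other messages carry experiments. The schedule is deterministic, so the controller always knows the format of the current message.

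### A. Coding Scheme

A *pool* is a list $(\hat a_i,Y_i)_{i=1}^I$, where $\hat a_i$ is an arm and $Y_i$ is a set of contexts in which that arm is acceptable. The controller knows only the arms. The *coverage* of context $s$ is $x(s)=|\{i:s\in Y_i\}|/I$.

In every round the seed generates $B_0=2\ell M^N$ independent uniform words in $\{1,\dots,I\}^N$. A word $(i_1,\dots,i_N)$ *fits* if $s_{j,n}\in Y_{i_n}$ for all $n$. The *base word* is a fitting word if one exists, and the first word otherwise. It tells agent $n$ to pull $\hat a_{i_n}$.

A *probe* makes agent 1 pull an arm from a *menu* of at most $L$ arms known to both ends. The scheme runs in one of two modes.

- **Mode 1.** The message contains the base word and a symbol in $\{0,\dots,L\}$. A nonzero symbol overrides the arm of agent 1. Here $L=\min\{K,\lfloor B/B_0\rfloor-1\}$.
- **Mode 2.** The message is either the base word or a menu entry. In the second case all other agents pull arm 1. Here $L=\min\{K,B-B_0\}$.

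Since $B\ge2B_0$, a menu with one arm can always be served in Mode 1. We partition the arms into $G=\lceil K/L\rceil$ fixed menus.

### B. Searching for an Arm

A *test* takes a set of pairs $(s,a)$ whose arms lie in one menu, a threshold function $\theta(s)$, and a budget $w(s)$. It lasts $\ell$ stages, $t=0,\dots,\ell-1$, of $h$ rounds each.

Pairs with $\theta(s)>1$ are discarded at once. In stage $t$, each surviving pair with $2^t\le w(s)$ is probed $2^t$ times, as far as the rounds with $s_{j,1}=s$ allow. At the end of the stage, the pair is discarded if the mean of these rewards is below $\theta(s)-r_t$, where $r_t=\sqrt{\ell2^{-t-1}}$. Pairs that are never discarded *pass*.

The procedure $\mathrm{Search}(\nu,m,\Delta,\theta)$ takes a distribution $\nu$ on contexts, an integer $m$, an accuracy $\Delta$ and a threshold $\theta$. It sets
$$\kappa(s)=2Lm\nu(s)+4\ell,\qquad w(s)=\min\Big\{\frac{4\ell}{\Delta^2},\frac{hP(s)}{2\kappa(s)}\Big\},\qquad \delta(s)=2\sqrt{\ell/w(s)}.$$
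The tolerance $\delta$ does not depend on $\theta$, and
$$\delta(s)^2=\max\Big\{\Delta^2,\ \frac{16\ell Lm\,\nu(s)+32\ell^2}{hP(s)}\Big\}.\tag{1}$$

The procedure has three steps.

1. For each arm $a$, draw $m$ contexts independently from $\nu$ and pair them with $a$. Test the distinct pairs at threshold $\theta$, one menu after another.
2. Let $\hat a$ be an arm with the most passing draws, counted with multiplicity. Announce it using $\lceil\log_2K\rceil$ rounds, in which all agents pull arm 1.
3. In Mode 1, test $(s,\hat a)$ for every $s$ at threshold $\theta-\delta$. Return $\hat a$ and the set $Y$ of passing contexts.

**Lemma V.1.** Let $h\le T$. Given the past, with probability at least $1-8\ell SKe^{-\ell}$ a call *succeeds*, meaning that the following hold.

(a) $\mu(s,\hat a)\ge\theta(s)-2\delta(s)$ for all $s\in Y$.

(b) $\sqrt{\nu(Y)}\ge\max_a\sqrt{\nu\{s:\mu(s,a)\ge\theta(s)\}}-2\sqrt{\ell/m}$.

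(c) Step 1 makes at most $8\ell Km/\Delta^2$ probes. The regret of agent 1 over all probes of the call is at most
$$\frac{14\ell(Km+S)}{\Delta}+\sum_j(\mu^*-\theta+\delta)_+(s_{j,1}),$$
where $j$ ranges over the rounds of the call.

*Proof.* See Appendix B.

### C. Building the Pool

The scheme runs in epochs with $h=1,2,4,\dots$, and stops after $J$ rounds. The target accuracy of an epoch is
$$\varepsilon=8\ell\sqrt{(L+S)/h}+\mathbf 1\{\text{Mode 2}\}\,(L/h)^{1/3}.$$
The decision-maker keeps a lower estimate $v(s)$ of $\mu^*(s)$, initially 0. Each epoch acts with the pool built in the previous one, and the first epoch uses any pool. An epoch has two phases.

**Phase 1: learning the optimal values.** Repeat the following sweep $24M\ell$ times. For each integer $k\ge0$ with $\Delta_k=2^k\varepsilon\le1$, call
$$\mathrm{Search}\big(P,\ 4\ell2^k,\ \Delta_k,\ v+\Delta_k+2\delta_k\big),$$
where $\delta_k$ is the tolerance of that call, and obtain a set $Y_k$. At the end of the sweep, increase $v(s)$ by $\max\{\Delta_k:s\in Y_k\}$, with $\max\emptyset=0$.

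**Lemma V.2.** If all calls so far have succeeded, then $v\le\mu^*$, and at the end of Phase 1, $\mathbb E_P[\mu^*-v]\le25M\ell\varepsilon$.

*Proof.* See Appendix B.

**Phase 2: balancing the coverage.** Let $\eta=1/(6N)$, $I=M\ell/\eta^2$ and $m=16M\ell/\eta^2$. For $i=1,\dots,I$, set
$$(\hat a_i,Y_i)=\mathrm{Search}(\nu_i,m,\varepsilon,v),\qquad \nu_i(s)\propto P(s)e^{-\eta c_{i-1}(s)},$$
where $c_i(s)=|\{i'\le i:s\in Y_{i'}\}|$. These $I$ entries form the new pool.

**Lemma V.3.** If all calls so far have succeeded, the new pool satisfies
$$P\{s:x(s)<(1-3\eta)/M\}\le e^{-\ell},$$
and the expected regret of its base word in one round is $\lesssim\varepsilon$.

*Proof.* See Appendix B.

## VI. Examples

We evaluate Corollary IV.6 for $M=2$ and $S=K$, omitting logarithmic factors.

| Agents $N$ | Rate $R$ | Horizon | Minimax regret |
|---|---|---|---|
| $1$ | $2$ | $T\ge K^2$ | $K\sqrt T$ |
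| $1$ | $\frac12\log_2K$ | $T\ge K^{3/2}$ | $K^{3/4}\sqrt T$ |
| $1$ | $\log_2K$ | $T\ge K$ | $\sqrt{KT}$ |
| $\log_2K$ | $3/2$ | $K\le T\le K^{5/2}$ | $K^{1/3}T^{2/3}$ |
| $\log_2K$ | $3/2$ | $T\ge K^{5/2}$ | $K^{3/4}\sqrt T$ |
| $2\log_2K$ | $3/2$ | $T\ge K$ | $\sqrt{KT}$ |

The last three rows have the same rate per agent. Doubling the number of jointly coded agents reduces the regret for the same number of pulls by a power of $K$.

## VII. Conclusion

We have shown that the rate needed to learn at the optimal speed exceeds the rate needed to act optimally, and we have characterized the regret between the two. The difference is about $\log_2\min\{S,K\}$ bits per round, shared among all agents. This is why it does not appear in the limit $N\to\infty$.

Two questions remain open. The first is the sharp dependence on $M$. The second is the regret when $b<\log_2(4\ell)$, $T<S^3K$ and $M^N$ is more than polylogarithmic, where our bounds need not match.

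## References

[1] F. Pase, D. Gündüz, and M. Zorzi, "Rate-constrained remote contextual bandits," arXiv:2204.12620, 2022.

[2] F. Pase, D. Gündüz, and M. Zorzi, "Remote contextual bandits," arXiv:2202.05182, 2022.

[3] S. Kobus and D. Gündüz, "Remote action generation: Remote control with minimal communication," arXiv:2605.01833, 2026.

[4] L. Song, C. Fragouli, and D. Shah, "Regret vs. bandwidth trade-off for recommendation systems," arXiv:1810.06313, 2018.

[5] O. A. Hanna, L. F. Yang, and C. Fragouli, "Solving multi-arm bandit using a few bits of communication," AISTATS, 2022.

[6] I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett, "Batched stochastic linear bandits with 1-bit communication constraints," arXiv:2605.30976, 2026.

[7] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh, "Non-stationary bandits and meta-learning with a small set of optimal arms," arXiv:2202.13001, 2022.

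[8] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári, "Context-lumpable stochastic bandits," NeurIPS, 2023.

[9] C. Lu and Z. Zhang, "Optimal online regret for context-lumpable bandits," arXiv:2610.18258, 2026.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," Probab. Theory Related Fields, 1999.

[11] T. Cai and M. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," Ann. Statist., 2011.

[12] G. Blanchard, A. Carpentier, and M. Gutzeit, "Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$," arXiv:1702.03760, 2017.

[13] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," Math. Program., 1978.

[14] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," J. Comput. Syst. Sci., 1997.

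[15] J. Li and A. Barron, "Mixture density estimation," NIPS, 1999.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

## Appendix

Besides Hoeffding's inequality, we use three standard bounds.

- **(C1)** If $Z_j\in\{0,1\}$ has conditional mean $p_j$ given the past, then $\Pr(\sum Z_j\ge2\sum p_j+x)\le e^{-x}$. This holds because $\exp\sum(Z_j-2p_j)$ is a supermartingale.
- **(C2)** A binomial variable with mean at least $8\ell$ is below half its mean with probability at most $e^{-\ell}$.
- **(C3)** If $X\sim\mathrm{Bin}(m,p)$, each of the two events $\pm(\sqrt{X/m}-\sqrt p)>\sqrt{\ell/m}$ has probability at most $e^{-\ell}$. This is Chernoff's bound combined with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

### A. Converse

#### 1) Bounds that do not involve the link

For an absolute constant $c>0$,
$$\mathrm{Reg}^*\ge c\Big(N+\min\{T,\sqrt{(S+K)T}\}\Big).\tag{2}$$

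For the term $N$, let a uniformly chosen arm in $\{1,2\}$ pay 1 everywhere and all others pay 0. The first round then costs at least $N/2$.

For the term with $K$, use rewards that ignore the context. By Theorem 5.1 of [16] and its proof, every algorithm has regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ on some $K$-armed Bernoulli bandit.

For the term with $S$, take $P$ uniform and $\Delta=\frac14\min\{1,\sqrt{S/T}\}$. Use Bernoulli rewards with $\mu(s,1)=\frac12$, $\mu(s,2)=\frac12(1+\sigma_s\Delta)$ and all other means 0, where the $\sigma_s$ are independent uniform signs. Flipping one sign changes the law of the history by at most $4\Delta^2T/S\le\frac14$ in KL divergence, and hence by less than $\frac12$ in total variation. Each pull is therefore wrong with probability at least $\frac14$, and the regret is at least $T\Delta/8$. This proves (2).

#### 2) Two priors

**Lemma A.1.** Let $d\ge1$ and $\gamma=1/(4d^2)$. There are distributions $\chi_0$ on $[-1,0]$ and $\chi_1$ on $[-1,0]\cup\{\gamma\}$, with $\chi_1(\{\gamma\})\ge3/4$, that have the following property. Draw $X\sim\chi_i$, and then $w$ independent Bernoulli rewards of mean $(1+\Delta X)/2$. If $w\Delta^2\le1/4$, the laws of the reward vector for $i=0$ and $i=1$ are within $2^{-d}$ in total variation.

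*Proof.* Let $x_i=(\cos(i\pi/d)-1)/2$ for $0\le i\le d$. Lagrange interpolation gives
$$p(\gamma)=\sum_i\lambda_ip(x_i)$$
for all polynomials $p$ of degree at most $d$. Here $\lambda_i$ has sign $(-1)^i$, and $\sum_i\lambda_i=1$. Taking for $p$ the Chebyshev polynomial of degree $d$ evaluated at $2x+1$ gives
$$\sum_i|\lambda_i|=\cosh\big(d\operatorname{arccosh}(1+2\gamma)\big)\le\cosh(2d\sqrt\gamma)=\cosh1.$$
Hence $Z=\sum_i\lambda_i^+\le(1+\cosh1)/2<4/3$.

Let $\chi_0$ put mass $\lambda_i^+/Z$ on $x_i$. Let $\chi_1$ put mass $\lambda_i^-/Z$ on $x_i$ and mass $1/Z$ on $\gamma$. Their moments agree up to order $d$.

Write the rewards as signs $y_1,\dots,y_w$. Given $X$, their density with respect to the uniform law is $\prod_k(1+\Delta Xy_k)$. By Parseval's identity, the squared $L^2$ distance between the two mixture densities is at most
$$4\sum_{k>d}\binom wk\Delta^{2k}\le4\sum_{k>d}4^{-k}=\tfrac43\,4^{-d}.$$
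The total variation is at most half the $L^2$ distance. ∎

#### 3) Proof of Theorem IV.2

Put $f=1/(NM)$, $S'=S-M\ge S/2$ and $K'=K-M+1\ge K/2$. If $fT<4$ or $K'<160$, then $\Psi\lesssim\min\{T,\sqrt{(S+K)T}\}$ and (2) suffices. Assume otherwise.

*The instances.* Contexts $1,\dots,M$ are *anchors*, each of probability $(1-f)/M$. The other $S'$ contexts are *rare*, each of probability $f/S'$. The *type* of arm $a$ is $\min\{a,M\}$, and the $K'$ arms of type $M$ are *candidates*.

In anchor $i$, arms of type $i$ pay 1 and all other arms pay 0. In a rare context $s$, rewards are Bernoulli. Their mean is $1/2$ for $a<M$, and $(1+\Delta X_{s,a})/2$ for a candidate $a$. We choose $\Delta$ below.

Apply Lemma A.1 with $d=\lceil\log_2(20S)\rceil$, and let $a^\circ$ be a uniformly random candidate. In the *null run*, all $X_{s,a}$ are independent with law $\chi_0$, and the run is independent of $a^\circ$. In the *planted run*, the variables $X_{s,a^\circ}$ have law $\chi_1$ instead. In both cases $\{1,\dots,M-1,a^\circ\}$ contains an optimal arm for every context, so all these instances lie in $\mathcal C_M$.

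Fix a scheme for this $P$, and let $\rho$ be its worst-case regret over $\mathcal C_M$. Define
$$w_1=\frac{110\,fTM2^b}{S'K'}+\frac{20N\rho}{K'}+N\ln(20NS),\qquad w_2=\frac{40\,fTB}{S'K'}+N\ln(20NS).$$
Let $w=\min\{w_1,w_2\}$ and $\Delta=1/(2\sqrt w)$.

*Claim.* In the null run, with probability at least $9/10$, arm $a^\circ$ is pulled at most $w$ times in each rare context.

To prove the claim, let $\mathcal F_{j-1}$ contain the instance, $a^\circ$, all random seeds and the first $j-1$ rounds. It determines the at most $B$ arm vectors that the controller can output in round $j$, which we call codewords. The contexts of round $j$ are independent of $\mathcal F_{j-1}$.

Suppose first that $w=w_1$. Let $V_{j,n,a}$ indicate that some codeword gives arm $a$ to agent $n$, and gives an arm of the correct type to every other agent whose context is an anchor. Let $q_{j,n,a}=\mathbb E[V_{j,n,a}\mid\mathcal F_{j-1}]$. Summing over codewords,
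$$\sum_aq_{j,n,a}\le B\Big(f+\frac{1-f}M\Big)^{N-1}\le BM^{1-N}\Big(1+\frac1N\Big)^{N-1}\le eM2^b.\tag{3}$$

Call a round *dirty* if some agent in an anchor context pulls an arm of the wrong type. Each dirty round costs at least 1, so their expected number is at most $\rho$. In any other round, agent $n$ can pull $a$ only if $V_{j,n,a}=1$.

Given $\mathcal F_{j-1}$, the variable $V_{j,n,a^\circ}$ is independent of $s_{j,n}$. Apply (C1) to $\mathbf 1\{s_{j,n}=s\}V_{j,n,a^\circ}$ for each agent $n$ and each rare $s$. With probability at least $19/20$, every rare context then sees at most $U+N\ln(20NS)$ pulls of $a^\circ$, where
$$U=\frac{2f}{S'}\sum_{j,n}q_{j,n,a^\circ}+\#\{\text{pulls of }a^\circ\text{ in dirty rounds}\}.$$
Since $a^\circ$ is uniform and independent of the null run, (3) gives
$$\mathbb EU\le\frac{2efTM2^b}{S'K'}+\frac{N\rho}{K'}.$$
By Markov's inequality, $U\le20\,\mathbb EU$ with probability at least $19/20$. This proves the claim when $w=w_1$.

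If $w=w_2$, let $V_{j,n,a}$ indicate only that some codeword gives arm $a$ to agent $n$. Then $\sum_aq_{j,n,a}\le B$, and every pull requires $V_{j,n,a}=1$. The same argument applies without the term for dirty rounds. The claim follows.

*Coupling.* Generate in advance a sequence of rewards for every pair $(s,a)$, to be read in order. Let the two runs share the seeds, the contexts, and all sequences except those of the pairs $(s,a^\circ)$ with $s$ rare. By Lemma A.1, we can couple these remaining sequences so that their first $\lfloor w\rfloor$ entries all agree, except with probability $S2^{-d}\le1/20$.

By Markov's inequality, with probability at least $19/20$ the null run pulls $a^\circ$ in rare contexts at most $20fT/K'\le fT/8$ times in total. Together with the claim, this gives an event $E$ of probability at least $4/5$ on which the two runs coincide and this bound holds.

*Regret of the planted run.* Let $Z_0\sim\mathrm{Bin}(T,f)$ count the arrivals of rare contexts. Let $Z\le Z_0$ count those with $X_{s,a^\circ}=\gamma$ in the planted run. Then $\mathbb EZ\ge\frac34fT$, and $\mathbb EZ_0^2\le\frac54(fT)^2$ because $fT\ge4$. By Cauchy–Schwarz,
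$$\mathbb E[Z\mathbf 1_E]\ge\tfrac34fT-\sqrt{\tfrac54(fT)^2\cdot\tfrac15}=\tfrac14fT.$$
Each arrival counted by $Z$ costs at least $\Delta\gamma/2$ unless $a^\circ$ is pulled. Therefore
$$\rho\ge\frac{\Delta\gamma}2\cdot\frac{fT}8=\frac{\gamma fT}{32\sqrt w}.$$

Now use $w\le w_1$ and $w\le w_2$, and consider which term of each is largest. This gives
$$\rho\gtrsim\min\big\{\sqrt{TSK2^{-b}},\ K^{1/3}T^{2/3},\ T\big\},\qquad \rho\gtrsim\min\big\{\sqrt{TSK/B},\ T\big\}.$$
Adding these two bounds and (2) yields $\mathrm{Reg}^*\gtrsim\Psi$. ∎

### B. Policy Compression

#### 1) Proof of Lemma V.1

We exclude the following events.

- Some context is paired with more than $\kappa(s)$ arms of one menu. By (C1), this has probability at most $SKe^{-\ell}$.
- In some stage, a context with $w(s)\ge1$ reaches agent 1 fewer than $hP(s)/2$ times. Such a context has $hP(s)\ge2\kappa(s)\ge8\ell$, so (C2) bounds the probability by $2\ell SKe^{-\ell}$.
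- Some average of $2^t$ probes is farther than $r_t$ from its mean. By Hoeffding's inequality, this has probability at most $4\ell SKe^{-\ell}$.

Outside these events all probes are completed, since a stage needs at most $\kappa(s)w(s)\le hP(s)/2$ probes in context $s$.

Consider a test with threshold $\theta'$. A pair with $\mu\ge\theta'$ passes. Conversely, a passing pair has $\mu\ge\theta'-\delta$. Indeed, if $w(s)\ge1$, its last stage has $2^{t+1}>w(s)$, so $2r_t\le\delta(s)$. (There are enough stages because $w(s)\le h<2^\ell$.) If $w(s)<1$, then $\theta'(s)\le1<\delta(s)$.

Applying this to Step 3 proves (a), and shows that $Y\supseteq\{s:\mu(s,\hat a)\ge\theta(s)-\delta(s)\}$.

Let $p_a^-=\nu\{\mu(\cdot,a)\ge\theta\}$ and $p_a^+=\nu\{\mu(\cdot,a)\ge\theta-\delta\}$. The number of passing draws of arm $a$ lies between a $\mathrm{Bin}(m,p_a^-)$ variable and a $\mathrm{Bin}(m,p_a^+)$ variable. By (C3), outside a further event of probability $2Ke^{-\ell}$,
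$$\sqrt{p_{\hat a}^+}\ge\max_a\sqrt{p_a^-}-2\sqrt{\ell/m}.$$
Since $\nu(Y)\ge p^+_{\hat a}$, this proves (b).

For (c), each pair is probed at most $2w(s)\le8\ell/\Delta^2$ times in a test. A pair probed in stage $t$ satisfies $\mu\ge\theta'-2\sqrt{\ell2^{-t}}$. For $t\ge1$ this holds because it survived stage $t-1$, and for $t=0$ because $\theta'\le1$.

Since $\theta'\ge\theta-\delta$, such a probe costs at most $(\mu^*-\theta+\delta)_++2\sqrt{\ell2^{-t}}$. Over the probes of one pair, the second terms sum to at most $7\sqrt{\ell w(s)}\le14\ell/\Delta$. At most $Km+S$ pairs are tested. ∎

#### 2) Proof of Lemma V.2

By Lemma V.1(a), $\mu^*\ge v+\Delta_k$ on $Y_k$. Hence every sweep preserves $v\le\mu^*$.

Let $\delta_*(s)^2=32\ell^2/(hP(s))$. Then $\mathbb E_P\delta_*\le(32\ell^2S/h)^{1/2}\le\varepsilon$. Since $64\ell^22^kL/h\le2^k\varepsilon^2\le\Delta_k^2$, Eq. (1) gives $\delta_k\le\Delta_k+\delta_*$.

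At the start of a sweep, put $D=\mathbb E_P[\mu^*-v]$ and $z=\mu^*-v-2\delta_*$. Wherever $z\ge3\Delta_k$, the optimal arm meets the threshold of level $k$. One of the $M$ optimal arms does so on at least a fraction $1/M$ of the probability of this set. Lemma V.1(b) and the inequality $(x+y)^2\le2x^2+2y^2$ give
$$P(Y_k)\ge\frac{P\{z\ge3\Delta_k\}}{2M}-2^{-k}.$$

For every $z\le1$ we have $\sum_k\Delta_k\mathbf 1\{z\ge3\Delta_k\}\ge z/6-\varepsilon/2$. There are at most $\ell$ levels, and the largest of any set of distinct $\Delta_k$ is at least half their sum. The sweep therefore reduces $D$ by at least
$$\frac12\sum_k\Delta_kP(Y_k)\ge\frac1{4M}\Big(\frac{D-2\varepsilon}6-\frac\varepsilon2\Big)-\frac{\ell\varepsilon}2\ge\frac D{24M}-\ell\varepsilon.$$
After $24M\ell$ sweeps, $D\le e^{-\ell}+24M\ell\varepsilon\le25M\ell\varepsilon$. ∎

#### 3) Proof of Lemma V.3

Since $v\le\mu^*$, the optimal arm always meets the threshold $v$. Also $\max_a\nu_i\{a^*=a\}\ge1/M$ and $2\sqrt{\ell/m}=\eta/(2\sqrt M)$. Lemma V.1(b) gives
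$$\nu_i(Y_i)\ge(1-\eta)\max_a\nu_i\{a^*=a\}\ge(1-\eta)/M.\tag{4}$$

Let $\Phi_i=\mathbb E_Pe^{-\eta c_i}$. Then
$$\Phi_i=\Phi_{i-1}\big(1-(1-e^{-\eta})\nu_i(Y_i)\big)\le\Phi_{i-1}e^{-\eta(1-2\eta)/M}.$$
By Markov's inequality, $P\{c_I<(1-3\eta)I/M\}\le e^{-I\eta^2/M}=e^{-\ell}$. This is the first statement.

If all $N$ contexts have coverage at least $(1-3\eta)/M$, a random word fits with probability
$$\prod_nx(s_{j,n})\ge\Big(1-\frac1{2N}\Big)^NM^{-N}\ge\frac{M^{-N}}2.$$
Overall, no word fits with probability at most $(N+1)e^{-\ell}\lesssim\varepsilon$.

Let $\delta_i$ be the tolerance of call $i$. By Lemma V.1(a), a fitting word costs an agent at most $\mu^*-v+2\sum_i\delta_i$, evaluated at its context. Eq. (1) gives
$$\mathbb E_P\delta_i^2\le\varepsilon^2+\frac{16\ell Lm+32\ell^2S}h\le2m\varepsilon^2,\tag{5}$$
however concentrated $\nu_i$ is. Since $I,m\lesssim1$, Lemma V.2 completes the proof. ∎

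### C. Regret Analysis

#### 1) Proof of Theorem IV.3(ii)

The bound $\mathrm{Reg}\le T$ is trivial, so we may assume $K\le T$.

Let $\tau=Gh$. An epoch contains $\lesssim1$ calls, and its length is at least $2\tau$ and $\lesssim\tau$. Hence every epoch that starts has $h\le\tau\le T$, and there are at most $\ell$ epochs.

For the analysis, let the last call run to completion. At most $T$ calls start. The event that one of them fails contributes at most $8\ell SKT^2e^{-\ell}\lesssim1$ to the regret.

Fix a call, and condition on a past in which all earlier calls succeeded. The previous epoch had accuracy at most $\sqrt2\,\varepsilon$. By Lemmas V.2 and V.3, both $\mathbb E_P[\mu^*-v]$ and the expected regret of the base word are $\lesssim\varepsilon$. In the first epoch this is trivial, since $\varepsilon\ge1$. The definition of $\varepsilon$ also gives $\tau\varepsilon^2\ge K+S$, and $\tau\varepsilon^3\ge K$ in Mode 2.

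If the call succeeds, its regret is at most the sum of four terms.

- **Base words** cost $\lesssim\tau\varepsilon$ in expectation.
- **The announcement** costs at most $N\ell\lesssim1$.
- **Probes** cost agent 1 an expected $\lesssim(K+S)/\varepsilon+\tau\varepsilon\lesssim\tau\varepsilon$, by Lemma V.1(c). Here we use that every call has $\Delta\ge\varepsilon$ and $m/\Delta\lesssim1/\varepsilon$. We also use that $(\mu^*-\theta+\delta)_+$ is at most $\mu^*-v$ in Phase 1, and equals $\mu^*-v+\delta$ in Phase 2, where (5) applies.
- **In Mode 2**, each probe of Step 1 costs the other agents at most $N$. The total is $\lesssim Km/\Delta^2\lesssim K/\varepsilon^2\le\tau\varepsilon$.

An epoch therefore costs $\lesssim\tau\varepsilon$. Since $GL\le2K$ and $G\le1+K/L$, summing over epochs gives
$$\mathrm{Reg}\lesssim\sqrt{T(S+K+SK/L)}+\mathbf 1\{\text{Mode 2}\}K^{1/3}T^{2/3}.$$
In Mode 1, $L\ge\min\{K,B/(3B_0)\}$, which gives $\Psi_1$. In Mode 2, $L\ge\min\{K,B/2\}$, which gives $\Psi_2$. The better mode can be chosen in advance. ∎

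#### 2) Proof of Theorem IV.3(i)

We may assume $T\ge SK$. We use optimism in blocks of $h=\lceil\sqrt{J/K}\rceil$ rounds, and learn only from the pulls of agent 1 inside blocks.

For a pair with $c$ samples, let $\omega(c)=\min\{1,\sqrt{\ell/c}\}$. Let $\bar\mu$ be its empirical mean plus $\omega(c)$, with $\bar\mu=\omega=1$ when $c=0$. By Hoeffding's inequality, $\mu\le\bar\mu\le\mu+2\omega$ at all times, outside an event that contributes $O(1)$ regret.

Before each block, choose a policy $\pi$ with at most $M$ values that maximizes $\mathbb E_P\bar\mu(s,\pi(s))$. Announce its range in $M\lceil\log_2K\rceil$ rounds. During the block, $M^N$ messages convey $\pi(s_{j,n})$ exactly for every agent. There are at most $\sqrt{JK}+1$ blocks, so the announcements cost $\lesssim\sqrt{KT}$.

Since $a^*$ is one of the policies considered, the expected regret per round is at most $2N\,\mathbb E_P\omega$, with $\omega$ evaluated at $(s,\pi(s))$. It therefore suffices to bound $\mathbb E\sum_{s,a}\sum_im_i\omega(c_i)$. Here $c_i$ and $m_i$ count the samples of $(s,a)$ before and during block $i$.

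For one pair with $c$ samples in total, the blocks with $m_i\le c_i$ contribute at most $3\sqrt{\ell c}$. The other blocks contribute at most $2\max_im_i$, because the count at the end of the last such block is below $2m_i$. By (C1), $\mathbb E\max_im_i\le2hP(s)+\ell+1$. Summing over pairs gives
$$3\sqrt{\ell SKJ}+4hK+2SK(\ell+1)\lesssim\sqrt{SKT}.\qquad∎$$

### D. Many Agents

#### 1) Proof of Theorem IV.5

Write $H=H(A^*)$. We may assume $R\ge\xi$. Set
$$\eta=\frac1{\lceil24/\xi\rceil},\quad I_1=\frac{M\ell}{\eta^2},\quad I_2=\frac{I_1}\eta,\quad I=I_1+I_2,\quad N_0=\Big\lceil\frac{8\ell(\log_2I)^2}{\xi^2}\Big\rceil.$$

Split the agents into teams with sizes in $[N_0,2N_0)$, and give a team of size $n$ its own $\lfloor2^{nR}\rfloor$ messages. Treat the teams as consecutive virtual rounds, of which there are at most $T$. We run the scheme of Sec. V in Mode 1 with $L=K$, and change only Phase 2 and the size of the base code.

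*The pool.* Make $I_1$ calls as in Phase 2, with the new $\eta$. By the proof of Lemma V.3, every context outside a set of probability $e^{-\ell}$ is covered at least $(1-3\eta)\ell/\eta^2\ge1/\eta$ times.

Then make $I_2$ further calls, numbered from 1, with
$$\nu_i\propto P/u_{i-1},\qquad u_0=1/\eta,\qquad u_i=u_{i-1}+\mathbf 1_{Y_i}.$$
Put $F_i=\exp\mathbb E_P\ln u_i$. In (4), bound the maximum over arms from below by the average under $\pi^*$. Jensen's inequality then gives
$$\mathbb E_P\frac{\mathbf 1_{Y_i}}{u_{i-1}}\ge(1-\eta)\,\mathbb E_P\frac{\pi^*(a^*(s))}{u_{i-1}(s)}\ge\frac{(1-\eta)2^{-H}}{F_{i-1}}.$$
Since $\ln(1+1/u)\ge(1-\eta)/u$ for $u\ge1/\eta$, it follows that
$$F_i\ge F_{i-1}+(1-\eta)^22^{-H}.$$

Let $y=u_{I_2}/I\in[1/I,1]$. As $I_2/I\ge1-\eta$, we obtain
$$\mathbb E_P\log_2y\ge-H+3\log_2(1-\eta)\ge-H-\xi/4.$$
Outside the exceptional set, the pool of all $I$ entries has coverage $x\ge y$.

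*The code.* Consider a team of size $n\ge N_0$. By Hoeffding's inequality, the product of the values of $y$ at its contexts is at least $2^{-n(H+\xi/2)}$, except with probability $e^{-\ell}$. With $B_0=\lceil\ell2^{n(R-\xi/2)}\rceil$ words, no word fits with probability at most $(n+2)e^{-\ell}$.

Since $n\xi/2\ge4\ell$, we have $B_0(K+1)\le2^{nR}$. The full menu therefore fits in the message.

*The regret.* The analysis of Appendix C now applies with $G=1$ and with all suppressed factors polynomial in $M\ell/\xi$. It gives the term $\sqrt{(S+K)T}$.

Rewards are used only at the ends of stages. After each stage we therefore wait until the end of the real round, at a cost of at most $N$. There are at most $2\ell^2(24M\ell^2+I)$ stages, which gives the term $N$. ∎

#### 2) Proof of Corollary IV.6

Suppose $N\ge N_0$. Then $b\ge N\xi\ge\log_2K$, so $\Psi$ is within a constant factor of $\min\{T,\sqrt{(S+K)T}\}$. Since $H(A^*)\le\log_2M\le R-\xi$, Theorem IV.5 and the trivial bound $T$ match (2).

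Suppose $N<N_0$. Then $N$ and all factors suppressed by $\lesssim$ are polylogarithmic. If $B\ge4\ell M^N$, Theorems IV.2 and IV.3(ii) match.

Otherwise $N\xi\le b<\log_2(4\ell)$, so $B\le(4\ell)^{1+(\log_2M)/\xi}$ is polylogarithmic. Since $\Psi\ge\min\{T,\sqrt{TSK/B}\}$, Theorem IV.3(i) and the trivial bound $T$ match Theorem IV.2. ∎
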